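# Exponential Instability of Second-Order Separation for Stationary ARMA Sources in Random Square Convolutive Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

We study blind separation of $d\ge2$ stationary sources recorded by $d$ microphones through filters of known order $L$. The filters are Gaussian, and may be any fixed filters plus a random perturbation of small, fixed relative size. For fixed positive rational (ARMA) source spectra, we prove that source cross-correlations of size $e^{-cL}$ defeat every method based on second order statistics, with high probability over the filters: a fixed positive level of interference remains in the outputs. This holds even if the method knows the nominal source spectra and the exact mixture correlations at all lags. For exactly independent Gaussian sources, every estimator needs $e^{cL}$ samples to go below that level. For positive analytic spectra we obtain $e^{c\sqrt L}$. For two sources with non-proportional rational spectra, we prove conversely that cross-correlations of size $e^{-CL\log L}$ can be tolerated and that $e^{CL\log L}$ Gaussian samples suffice. The two-source problem therefore has sample complexity $\exp(L^{1+o(1)})$.

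## 1 Introduction

Two microphones in a room hear each of two speakers together with thousands of echoes. An old and attractive idea for undoing this mixture is to filter the recordings until they are uncorrelated. Real signals are never exactly uncorrelated, so the idea is useful only if nearly uncorrelated outputs are nearly separated. This paper asks how small the correlations must be, and how long the recording must be, as the reverberation grows.

### 1.1 A Brief Review

Separation of convolutive mixtures by decorrelation was developed by Weinstein, Feder and Oppenheim [16]. Van Gerven and Van Compernolle [15] studied its false solutions. Lindgren and Broman [11] gave conditions under which second order statistics identify a two-input, two-output system, and [6] analyzes the statistical error. These results concern a fixed system. When there are more microphones than sources, subspace methods are available [5]. Hua and Tugnait [8] proved identifiability for irreducible channels and distinct source spectra, but a square polynomial channel is almost never irreducible. Other methods rely on non-stationarity [13] or non-Gaussianity [17].

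Our starting point is Hou's error analysis [7], which allows the sources a small cross-correlation $\epsilon$. Its convolutive stability theorem assumes that a matrix of source autocorrelations has a bounded inverse [7, Assumptions 3.1 and 3.2]. The rows of that matrix are made of flattened Toeplitz matrices. It therefore has repeated columns, and is singular, once the filters have two or more taps. This leaves open what stability is actually possible, and how it depends on the filter length.

A related problem is one-dimensional phase retrieval. There, reflecting zeros across the unit circle produces exponentially many solutions, and one extra constraint often removes the false ones for a generic signal [1, 4, 10]. The matrix form of zero reflection is classical; see [12]. In our problem the source spectra supply the extra constraints. We are not aware of an earlier superpolynomial lower bound for separating stationary sources in a typical room of known order.

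### 1.2 Summary of the Main Contributions

We consider square mixtures whose filters follow a Gaussian law with well-conditioned covariance (Assumption 2.1).

Our main result, Theorem 4.2, is a lower bound for all methods and any fixed number of sources. Suppose the source spectra are approximated to accuracy $\epsilon/4$ by well-conditioned models of order $k$, where $\epsilon\le L^{-30}$ and
$$k\log(1/\epsilon)\le cL .$$
Then, with high probability over the room, correlations of size $\epsilon$ force a second order method to leave a fixed level $\eta>0$ of interference. For independent Gaussian sources, the same is true of every estimator that uses at most $1/\epsilon$ samples. For fixed positive spectra one can take $\epsilon=e^{-cL}$ in the rational case, $e^{-c\sqrt L}$ in the analytic case, and any large power of $1/L$ in the smooth case. We allow a different scaling and permutation at each frequency, so the failure is not the familiar permutation problem.

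Theorem 5.1 gives a converse for two sources with non-proportional rational spectra: accuracy $e^{-CL\log L}$ is enough. In that case the lower bound is not caused by a lack of identifiability, and its exponent is sharp up to a factor $\log L$.

The mechanism is as follows. A random matrix polynomial of degree $L$ shares its spectrum with $e^{cL}$ others, which are collectively far more probable and require different demixing filters. Knowledge of the source spectra imposes only $d^2k$ linear constraints. At accuracy $\epsilon$, these can increase the chance of choosing correctly by at most $\epsilon^{-O(d^2k)}$. This count is analogous to the one behind exponentially good solutions in random number partitioning [9].

The constant $\eta$ is small and is not optimized, so we do not exclude partial improvement of the signals. Our lower bounds do not apply to extra microphones, or to methods that exploit non-stationary or non-Gaussian sources. The estimator in the upper bound is an exhaustive search.

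### 1.3 Organization of the Paper

Section 2 describes the model. Section 3 shows that a random spectral factor is exponentially hard to guess. Section 4 derives the lower bounds, and Section 5 proves the converse for two sources.

## 2 Recovery of Reverberant Mixtures: the Square Case

### 2.1 Problem Setting

Let $s$ be a real, centered, stationary signal with $d\ge2$ components. We observe
$$x(t)=\sum_{l=0}^L A_l\,s(t-l),\qquad A(z)=\sum_{l=0}^LA_lz^l,$$
and call $A$ the *room*. If $s$ has spectral matrix $F$ on the unit circle $\mathbb T$, then $x$ has spectral matrix $S=AFA^*$. Knowing $S$ means knowing the correlations of $x$ at all lags. A *rule* is a Borel map that assigns to each $S$ a demixing filter $B_S(z)\in\mathbb C^{d\times d}$, $z\in\mathbb T$. We do not restrict the length of this filter or the cost of computing it.

We write $|\cdot|$ for the Frobenius norm, $\int$ for the mean over $\mathbb T$, and $\|H\|^2=\int|H|^2$. Let $\mathcal P_n$ be the Euclidean space of real $d\times d$ matrix polynomials of degree at most $n$.

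For a matrix $P$, and then for a matrix function $P(z)$, define
$$\ell(P)=\min_{\pi}\frac1d\sum_{i}\Big(1-\frac{|P_{i\pi(i)}|^2}{\sum_j|P_{ij}|^2}\Big),\qquad \operatorname{Leak}(P)=\int\ell(P(z)).$$
Here $\pi$ runs over permutations, and a zero row contributes $1$ to the sum. If $D=\operatorname{diag}(f_1,\dots,f_d)$ contains the source spectra, then $\operatorname{Leak}(BAD^{1/2})$ is the fraction of output power that comes from the wrong sources, averaged over outputs and frequencies.

Let $\mathcal M$ be the group of permutation matrices multiplied by unitary diagonal matrices. For unitary $U$ and $|E|_{\rm op}\le\frac12$,
$$\operatorname{dist}(U,\mathcal M)^2\le4d\big(\ell(P)+\ell(PU)\big),\qquad |\ell(P(I+E))-\ell(P)|\le4|E|_{\rm op}.\tag{1}$$
To see this, normalize the nonzero rows of $P$. Then $\operatorname{dist}(P,\mathcal M)^2\le2d\,\ell(P)$, and likewise for $PU$, so the triangle inequality gives the first bound. The second holds because each normalized row moves by at most $2|E|_{\rm op}$.

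### 2.2 Physical Assumptions

Fix $K\ge1$. A Gaussian law on $\mathcal P_n$ is *$K$-regular* if its mean has squared norm at most $Kn$ and its covariance lies between $K^{-1}I$ and $KI$.

**Assumption 2.1 (RandomRoom).** *The room $A$ has a $K$-regular law on $\mathcal P_L$.*

The overall scale of $A$ is irrelevant. The assumption covers independent Gaussian taps whose level decays by a fixed number of decibels along the filter, as in the statistical model of reverberation [14]. It allows a direct path carrying a fixed share of the energy. It also covers any deterministic room after a white Gaussian perturbation of fixed relative size.

The nominal spectra $f_j$ are deterministic, positive, even and continuous. The method may know them, as well as $L$ and the law of $A$.

**Assumption 2.2 (Memory).** *There are real polynomials $p_1,\dots,p_d$ of degree at most $k$ and a positive even continuous function $f_0$ such that, on $\mathbb T$,*
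$$K^{-1}\le|p_j|\le K,\qquad \big|f_0|p_j|^2/f_j-1\big|\le\epsilon/4 .$$

**Assumption 2.3 (EpsCorrelation).** *The true source spectral matrix satisfies $(1-\epsilon)D\le F\le(1+\epsilon)D$ on $\mathbb T$.*

When $\int f_j=1$, this implies $|\mathbb E[s_i(t)s_j(t-n)]|\le\epsilon$ for all $i\ne j$ and all $n$. It is thus stronger than the corresponding assumption in [7].

## 3 Ambiguity of a Random Spectral Factor

In this section $\mu$ is a $K$-regular law on $\mathcal P_n$ with density $\varphi$, and $n$ is large. Positive constants $c,C$ depend only on $d$ and $K$.

### 3.1 Reflecting Zeros

Let $H$ be a complex matrix polynomial of degree at most $n$, and put $\hat w=1/\bar w$. A zero $w\ne0$ of $\det H$ is *free* if it is simple and $\hat w$ is not a zero. Let $v$ be a unit null vector of $H(w)$, and set
$$b_w(z)=\frac{(1-\bar wz)(1-w)}{(z-w)(1-\bar w)}=1+\frac{(1-|w|^2)(1-z)}{(1-\bar w)(z-w)},\qquad V_{w,v}=I+(b_w-1)vv^*.\tag{2}$$
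The matrix $V_{w,v}$ is unitary on $\mathbb T$ and equals $I$ at $z=1$. Since $Hv$ is divisible by $z-w$, the product $HV_{w,v}$ is again a polynomial of degree at most $n$. It has the same spectrum $HH^*$, and its determinant has the free zero $\hat w$ in place of $w$. We call this operation a *flip*. We will use the identities
$$|b_w(z)|^2-1=\frac{(1-|w|^2)(1-|z|^2)}{|z-w|^2},\qquad |b_w'(z)|=\frac{|1-|w|^2|}{|z-w|^2}.\tag{3}$$

**Lemma 3.1.** *The result of a sequence of flips of $H$ depends only on the final set of zeros. In particular, flipping a conjugation-invariant set of free zeros of a real polynomial gives a real polynomial.*

*Proof.* Let $H_1,H_2$ be two results with the same zeros. Then $U=H_1^{-1}H_2$ is a product of factors $V_{w,v}^{\pm1}$. At any possible pole $z$, only one of $z,\hat z$ is a zero of the determinants. Since $U$ is unitary on $\mathbb T$,
$$U(z)=H_1(z)^{-1}H_2(z)=\big(H_2(\hat z)^{-1}H_1(\hat z)\big)^*.$$
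One of these expressions is regular at $z$. Hence $U$ has no poles on the Riemann sphere, and $U\equiv U(1)=I$. For the last claim, conjugate the coefficients. $\square$

### 3.2 Many Zeros Can Be Reflected

Define *sites* $\zeta_j=e^{\mathrm i(\pi/3+4j/n)}$ for $1\le j\le m=\lfloor n/4\rfloor$, and put $\zeta_{-j}=\bar\zeta_j$. Near a site we use the rescaled function
$$H^{(j)}(\xi)=n^{-1/2}H(\zeta_je^{\xi/n}),\qquad Y_j(H)=\max_{|\xi|\le1}|H^{(j)}(\xi)|.$$
The discs $|\xi|<2$ about different sites are disjoint, and $\int|H(e^{y/n}z)|^2\le e^4\|H\|^2$ for $-2\le y\le2$. The sub-mean value inequality therefore gives
$$\sum_jY_j(H)^2\le C\|H\|^2.\tag{4}$$

Let $u=(e_1+e_2)/\sqrt2$. For a small constant $0<\rho\le1/8$, put
$$\Theta(\xi)=I-uu^T+(\xi+\rho)uu^T,\qquad E_j(H)=\max_{|\xi|\le4\rho}|H^{(j)}(\xi)-\Theta(\xi)|.$$
The site $j$ is *good* for $H\in\mathcal P_n$ if $E_j(H)<\rho/10$.

On the disc $|\xi|\le4\rho$, the smallest singular value of $\Theta$ is $|\xi+\rho|$. Apply the argument principle along the segment from $\Theta$ to $H^{(j)}$. At a good site, $\det H^{(j)}$ has exactly one zero $\xi_j$ in this disc. The zero and its unit null vector satisfy
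$$|\xi_j+\rho|\le\rho/10,\qquad |(I-uu^T)v|\le\rho/10,\qquad\text{hence}\quad |v_1v_2|\ge1/3.\tag{5}$$
Reflection acts by $\xi\mapsto-\bar\xi$ and preserves the disc. Thus $w_j=\zeta_je^{\xi_j/n}$ is a free zero.

Consider the open set of complex polynomials whose determinant has exactly one zero in this disc, that zero being interior and free. On this set, let $\sigma_j$ be the flip of that zero. By Lemma 3.1, the maps $\tau_j=\sigma_{-j}\sigma_j$ are commuting smooth involutions of open subsets of $\mathcal P_n$. Each preserves membership in the domains of the others. We write $\tau_J=\prod_{j\in J}\tau_j$.

**Lemma 3.2.** *For each sufficiently small $\rho$ there is $a>0$ such that, with $\mu$-probability at least $1-e^{-an}$, the polynomial $H$ has at least $an$ good sites and $\|H\|^2\le Cn$.*

*Proof.* By (4), the mean $\bar H$ satisfies $Y_j(\bar H)\le C$ at half of the sites or more. Fix such a site. The values of $H^{(j)}$ on $|\xi|\le2$ have bounded variance. By the sub-mean value inequality, each moment of $Y_j(H)$ is bounded independently of $n$.

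The value and derivative of $H^{(j)}$ at $0$ are
$$n^{-1/2}\sum_lH_l\zeta_j^l\qquad\text{and}\qquad n^{-1/2}\sum_l(l/n)H_l\zeta_j^l.$$
For each matrix entry, their real and imaginary parts are four linear functionals. Since $\arg\zeta_j\in[\pi/3,2\pi/3]$, their Gram matrix tends, uniformly in $j$, to $\frac12\begin{bmatrix}1&1/2\\1/2&1/3\end{bmatrix}\otimes I_2$. The value and derivative thus form a Gaussian vector in $\mathbb R^{4d^2}$ with bounded mean and covariance between $cI$ and $CI$. This vector lies within $\rho/100$ of $(\Theta(0),\Theta'(0))$ with probability at least $c\rho^{4d^2}$.

The Taylor remainder on $|\xi|\le4\rho$ is at most $32\rho^2Y_j$, and
$$\mu\{Y_j>1/(2000\rho)\}\le C\rho^{4d^2+1}.$$
These constants do not depend on $\rho$. For small $\rho$ we conclude that $\mu\{E_j\le\rho/20\}\ge c\rho^{4d^2}$.

Now fix $\rho$, and put $\Phi=\big(\sum_j(\rho/10-E_j)_+^2\big)^{1/2}$. Then $\mathbb E\Phi^2\ge cn$, and $\Phi$ is $C$-Lipschitz by (4). Gaussian concentration gives $\Phi\ge c\sqrt n$ and $\|H\|^2\le Cn$ outside probability $e^{-cn}$. The number of good sites is at least $100\Phi^2/\rho^2$. $\square$

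The next lemma shows that every flip at a good site changes the required demixing filter.

**Lemma 3.3.** *Let $\rho$ be sufficiently small. If $\tilde H=\tau_JH$ and every site of $J$ is good for $H$ or for $\tilde H$, then*
$$\int\operatorname{dist}(H^{-1}\tilde H,\mathcal M)^2\ge c\rho\,|J|/n.$$

*Proof.* Put $U=H^{-1}\tilde H$ and fix $j\in J$. Inverting a unitary matrix preserves its distance to $\mathcal M$, so we may assume that $j$ is good for $H$. Flip $w_j$ first. This gives $U=VW$, where $V=V_{w_j,v}$ satisfies (5) and $W$ is the product of the factors at the other sites.

Take $z=\zeta_je^{\mathrm iy/n}$ with $0\le y\le\rho/10$, and let $z'=ze^{\mathrm i\rho/(10n)}$. By (3) and (5), $|b_{w_j}'|$ lies between $n/\rho$ and $3n/\rho$ on the arc from $z$ to $z'$. Therefore
$$V(z)V(z')^*=I+(e^{\mathrm i\phi}-1)vv^*,\qquad0.1\le|\phi|\le0.3 .$$
The $(1,1)$ and $(1,2)$ entries both have modulus at least $0.03$. This matrix is thus at distance at least $0.03$ from $\mathcal M$.

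On the same arc, (3) gives $|W'|\le C\rho n\sum_{l\ge1}l^{-2}$ with $C$ absolute. For small $\rho$ it follows that $|W(z)-W(z')|\le C\rho^2\le0.01$. Since $\mathcal M$ is a group,
$$\operatorname{dist}(U(z),\mathcal M)+\operatorname{dist}(U(z'),\mathcal M)\ge0.02 .$$
Square, integrate in $y$, and sum over the disjoint arcs belonging to $j\in J$. $\square$

From now on $\rho$ and $a$ are fixed so that both lemmas hold.

### 3.3 The Probability Cost of a Reflection

**Lemma 3.4.** *There is $\lambda\in(0,1]$ with the following property. Let $H$ have at least $an$ good sites and $\|H\|^2\le Cn$. Let $\tilde H=\tau_JH$, where $J$ is a set of at most $an/4$ of these sites. Then at least $an/2$ of the remaining good sites $j$ of $H$ satisfy*
$$\varphi(\tau_j\tilde H)\,|\det d\tau_j(\tilde H)|\ge\lambda\,\varphi(\tilde H).\tag{6}$$

*Proof.* **Choice of sites.** Put
$$\nu_j^2=\int\frac{|H|^2}{(1+n|z-\zeta_j|)^2}.$$
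Flips preserve these numbers. Also $\nu_{-j}=\nu_j$ and $\sum_j\nu_j^2\le Cn$.

Let $\Sigma$ be the covariance of $\mu$ and let $X=\Sigma^{-1}(\tilde H-\bar H)$, so that $\|X\|\le C\sqrt n$. For $|w|<1$ define
$$g(w)=\int X(z)^*\tilde H(z)\,\frac{1-z}{z-w}.$$
This is the Cauchy integral of a function of $L^1$ norm at most $Cn$. The Cauchy integral is bounded from $L^1$ to the Hardy space $H^{1/2}$ (Kolmogorov and Smirnov; see [3]). Hence $\int|g(rz)|^{1/2}\le Cn^{1/2}$ for all $0\le r<1$.

The discs of radius $\rho/(2n)$ about the $w_j$ are disjoint. They lie in an annulus of width $C/n$ inside $\mathbb T$. Since $|g|^{1/2}$ is subharmonic,
$$\sum_{j\text{ good}}|g(w_j)/n|^{1/2}\le Cn .$$
By Markov's inequality, all but $an/4$ of the good sites satisfy
$$\nu_j\le C,\qquad|g(w_j)|\le Cn.\tag{7}$$
It suffices to prove (6) for a good site $j\notin J$ satisfying (7).

**The density.** For $w=w_j$ or $\hat w_j$, formula (2) gives
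$$|b_w(z)-1|\le\frac{C}{1+n|z-\zeta_j|},\qquad z\in\mathbb T.\tag{8}$$
The same bound holds for the derivatives of $b_w(z)$ with respect to the real and imaginary parts of the $\xi$-coordinate of $w$.

Write $\tau_j\tilde H=\tilde HV_1V_2$, with factors at $w_j$ and $\bar w_j$. Then
$$\tau_j\tilde H-\tilde H=\tilde H(V_1-I)+\tilde H(V_2-I)+\tilde H(V_1-I)(V_2-I).$$
The first two terms have norm at most $C\nu_j$. By (2), their inner products with $X$ have modulus at most $C|g(w_j)|/n$, since $g(\bar w)=\overline{g(w)}$. The third term has norm at most $C\|H\|/n$, because $\zeta_j$ and $\zeta_{-j}$ are far apart.

Thus $\tau_j\tilde H-\tilde H$ has bounded norm and bounded inner product with $X$. Expanding the quadratic function $\log\varphi$ gives $\varphi(\tau_j\tilde H)\ge c\,\varphi(\tilde H)$.

**The derivative.** Let $HU$ be any complex polynomial obtained by flipping some of the zeros $w_i,\bar w_i$ at good sites. We claim that $d\sigma_{\pm j}$ has operator norm at most $C$ at $HU$. The two signs are treated alike.

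Consider the annulus $3\rho\le|\xi|\le4\rho$ at site $j$. By (3), a factor from another site at distance $l/n$, and its inverse, have operator norm at most $1+C\rho^2/l^2$ there. A factor from site $j$ and its inverse are bounded. Hence $U^{\pm1}$ is bounded on the annulus.

It follows that $\Gamma=(HU)^{(j)}$ and $\Gamma^{-1}$ are bounded there. By the maximum principle and Cauchy's estimate, $\Gamma'$ is bounded on $|\xi|=3\rho$. The zero $\xi_0$ of $\det\Gamma$ and its null vector are given by integrals over this circle:
$$\xi_0=\operatorname{tr}\frac1{2\pi\mathrm i}\oint\xi\,\Gamma^{-1}\Gamma'd\xi,\qquad \Pi=\frac1{2\pi\mathrm i}\oint\Gamma^{-1}\Gamma'd\xi,\qquad vv^*=\frac{\Pi\Pi^*}{|\Pi|^2}.$$
Indeed, $\Pi$ has rank one, range $\mathbb Cv$ and trace one. In particular, $|\Pi|\ge1$.

By (4), a variation $\dot H$ of $HU$ changes $\Gamma$ and $\Gamma'$ on the circle at rate at most $C\|\dot H\|$. The same is then true of $\xi_0$ and $vv^*$. By (8) and the remark after it, $\|HU\dot V\|\le C\nu_j\|\dot H\|$. Since $d\sigma_j(\dot H)=\dot HV+HU\dot V$, the claim follows.

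**The determinant.** We now know that $d\tau_j$ has bounded operator norm at $\tau_j\tilde H$. Let $w,v$ be the zero and null vector of that polynomial at site $j$. Real variations with $\dot H(w)v=0$ leave both flipping factors unchanged. Hence $d\tau_j$ is an isometry on a subspace of real codimension at most $2d$.

Hadamard's inequality gives $|\det d\tau_j(\tau_j\tilde H)|\le C^{2d}$. Since $\tau_j$ is an involution, $|\det d\tau_j(\tilde H)|\ge C^{-2d}$. Together with the density bound, this proves (6). $\square$

### 3.4 No Rule Finds the Factor

We combine the lemmas by a double count of the kind used in Peierls arguments.

**Theorem 3.5.** *There are $\eta_1,c_1>0$, depending only on $d,K$, such that for all large $n$, every $K$-regular $\mu$ and every rule,*
$$\mu\{H:\operatorname{Leak}(B_{HH^*}H)\le\eta_1\}\le e^{-c_1n}.$$

*Proof.* Let $G$ be the intersection of this set with the event in Lemma 3.2. Put $r=\lfloor\lambda an/(2e)\rfloor\le an/4$.

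For an ordered tuple $\mathbf j$ of $r$ distinct sites, let $G_{\mathbf j}$ consist of those $H\in G$ for which all these sites are good and each successive flip satisfies (6). By Lemma 3.4, every $H\in G$ belongs to at least $(an/2)^r$ of these sets. A change of variables gives
$$\sum_{\mathbf j}\mu(\tau_{\mathbf j}G_{\mathbf j})\ge\lambda^r\sum_{\mathbf j}\mu(G_{\mathbf j})\ge(\lambda an/2)^r\mu(G).\tag{9}$$

Next we bound the overlap of the sets on the left. Suppose that two of them meet, so that $\tau_JH=\tau_{\tilde J}\tilde H$ with $H,\tilde H\in G$, where $J,\tilde J$ are the underlying sets of the tuples. Then $H$ and $\tilde H$ have the same spectrum, so the rule gives them the same demixing filter. By (1),
$$\int\operatorname{dist}(H^{-1}\tilde H,\mathcal M)^2\le8d\eta_1 .$$
Since $\tilde H=\tau_{J\triangle\tilde J}H$, Lemma 3.3 gives $|J\triangle\tilde J|\le C\eta_1n$.

Choose $\eta_1$ so small that $\sum_{i\le C\eta_1n}\binom mi\le e^{r/2}$. Each point then lies in at most $r!\,e^{r/2}$ of the sets $\tau_{\mathbf j}G_{\mathbf j}$. With $r!\le r^r$, inequality (9) gives $\mu(G)\le e^{-r/2}$. Adding the exceptional probability $e^{-an}$ finishes the proof. $\square$

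## 4 Stability Analysis: the General Case

We first check that the room is unlikely to be extremely ill-conditioned at any frequency.

**Lemma 4.1.** *Under Assumption RandomRoom, for $0<t<1$,*
$$\Pr\big[\min_{\mathbb T}\sigma_{\min}(A)\le t\big]\le CL^2t^{1/3}+e^{-L}.$$

*Proof.* Outside probability $e^{-L}$ we have $\|A\|\le C\sqrt L$. Then $\theta\mapsto A(e^{\mathrm i\theta})$ is $CL^2$-Lipschitz.

Considering the first two taps shows that the real and imaginary parts of $A(e^{\mathrm i\theta})$ have joint covariance at least $c\sin^2\theta\,I$. If $\sigma_{\min}\le y$, some column is within $\sqrt d\,y$ of the span of the others. Conditioning on those columns bounds this probability by $Cy^2/\sin^2\theta$. At $z=\pm1$, the real version of the argument gives $Cy$.

On $|\sin\theta|\ge t^{1/3}$, use a net of spacing $t/(CL^2)$ and take $y=2t$. On the remaining arcs, use $z=\pm1$ and take $y=CL^2t^{1/3}$. A union bound gives the result. $\square$

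The following is our main theorem.

**Theorem 4.2.** *Fix $d\ge2$ and $K\ge1$. There are $\eta,c>0$ and $L_0$, depending only on $d,K$, with the following property. Suppose that Assumptions RandomRoom and Memory hold, and that*
$$L\ge L_0,\qquad k\ge1,\qquad0<\epsilon\le L^{-30},\qquad k\log(1/\epsilon)\le cL.$$

*(i) Fix any rule. With probability at least $1-\epsilon^{1/4}$ over the room, there is a source spectral matrix $F$ satisfying Assumption EpsCorrelation such that*
$$\operatorname{Leak}(B_{AFA^*}AD^{1/2})>\eta .$$

*(ii) Let the sources be Gaussian with spectra $f_j$, independent of each other and of $A$. For any demixing filter $B$ computed from $T\le1/\epsilon$ samples of $x$, possibly with randomization,*
$$\Pr\big[\operatorname{Leak}(BAD^{1/2})\le\eta\big]\le\epsilon^{1/4}.$$

*Proof.* Put $h=\operatorname{diag}(p_1,\dots,p_d)$ and $n=L+k$. The map $A\mapsto Ah$ has singular values in $[K^{-1},K]$. Its range has codimension $\kappa=d^2k$ in $\mathcal P_n$. Let $Z$ be an independent standard Gaussian vector in the orthogonal complement of this range.

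The law $\mu$ of $Ah+Z$ is $K^3$-regular. The law of
$$H=Ah+\epsilon^3Z$$
has density at most $\epsilon^{-3\kappa}$ with respect to $\mu$. Apply Theorem 3.5 to the rule $S\mapsto B_{f_0S}$, and put $\eta=\eta_1/2$. If $c$ is small, then
$$\Pr\big[\operatorname{Leak}(B_{f_0HH^*}H)\le2\eta\big]\le\epsilon^{-3\kappa}e^{-c_1L}\le e^{-c_1L/2}\le\epsilon.\tag{10}$$

Let $\mathcal E$ be the event that $\min_{\mathbb T}\sigma_{\min}(A)\ge\epsilon$ and $\|Z\|^2\le L$. By Lemma 4.1 and the chi-square tail bound, it fails with probability at most $CL^2\epsilon^{1/3}$. On $\mathcal E$ we have $H=Ah(I+E)$, where
$$E=\epsilon^3h^{-1}A^{-1}Z,\qquad \max_{\mathbb T}|E|\le2KL\epsilon^2\le\epsilon/100 .$$
Define $F=f_0h(I+E)(I+E)^*h^*$ on $\mathcal E$, and $F=D$ otherwise. This is the spectral matrix of a real process, and it satisfies Assumption EpsCorrelation.

On $\mathcal E$ we have $AFA^*=f_0HH^*$. Moreover, by (1), $\operatorname{Leak}(BH)$ and $\operatorname{Leak}(BAD^{1/2})$ differ by at most $C\epsilon\le\eta$ for every $B$. Hence (10) gives, for every rule,
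$$\Pr_{A,Z}\big[\operatorname{Leak}(B_{AFA^*}AD^{1/2})\le\eta\big]\le CL^2\epsilon^{1/3}\le\tfrac12\epsilon^{1/4}.\tag{11}$$
Part (i) follows by conditioning on $A$.

For (ii), turn the estimator into a rule. Given $S$, simulate $T$ samples of a Gaussian process with spectrum $S$ and run the estimator. The bound (11) holds for each value of the auxiliary randomness, and hence on average.

Given $A$ and $Z$, the covariance matrix of the simulated samples lies between $1-\epsilon$ and $1+\epsilon$ times that of the true samples. The Kullback–Leibler divergence between the two laws is therefore at most $dT\epsilon^2$. By Pinsker's inequality, their total variation distance is at most $\sqrt{d\epsilon}\le\frac12\epsilon^{1/4}$. Adding this to (11) proves (ii). $\square$

**Corollary 4.3.** *Suppose that Assumption RandomRoom holds and that the positive spectra $f_j$ are fixed. For large $L$, both conclusions of Theorem 4.2 hold with*

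- *$\epsilon=e^{-cL}$ if the spectra are rational;*
- *$\epsilon=e^{-c\sqrt L}$ if they are real analytic;*
- *$\epsilon=L^{-r}$, for any fixed $r\ge30$, if they are $C^\infty$.*

*The constants now depend on the spectra as well.*

*Proof.* By the Fejér–Riesz theorem, every positive cosine polynomial equals $|p|^2$ for a real polynomial $p$ of the same degree. In the rational case, put a common denominator into $f_0$. Assumption Memory then holds with no error and with $k$ fixed, after enlarging $K$.

In the other cases take $f_0=1$ and truncate the Fourier series of $f_j$ at $k=\lceil\sqrt L\rceil$. The error is $O(e^{-ck})$ for analytic spectra. For smooth spectra it decays faster than any power of $k$. $\square$

For decorrelation methods, the instability appears as a false solution.

**Corollary 4.4.** *Under the assumptions of Theorem 4.2, let the sources be exactly uncorrelated, with $F=D$. With probability at least $1-\epsilon^{1/4}$ there is a real demixing filter $B$ of degree at most $(d-1)L$ whose outputs have normalized cross-correlation at most $5\epsilon$ at every lag, but $\operatorname{Leak}(BAD^{1/2})>\eta$.*

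*Proof.* We use the following *fitting rule*. Enumerate the elements of $\mathcal P_L$ with rational coefficients, and take the first $\tilde A$ such that
$$(1-2\epsilon)\tilde AD\tilde A^*\le S\le(1+2\epsilon)\tilde AD\tilde A^*.$$
Return $B=\operatorname{adj}\tilde A$, or $I$ if there is no such element.

Almost surely $A$ is invertible on $\mathbb T$, because the resultant of $\det A$ and its reversal is a nonzero polynomial in the taps. The search then succeeds for every $S=AFA^*$ allowed by Assumption EpsCorrelation, and
$$(1-4\epsilon)\tilde AD\tilde A^*\le ADA^*\le(1+4\epsilon)\tilde AD\tilde A^*.\tag{12}$$
So $BADA^*B^*$ lies between $1\pm4\epsilon$ times the diagonal matrix $|\det\tilde A|^2D$. The Cauchy–Schwarz inequality gives the bound on the cross-correlations. By Theorem 4.2(i), one of these filters has leakage greater than $\eta$. $\square$

**Remark 4.5.** Part (ii) of Theorem 4.2 remains true with independent additive sensor noise of any fixed law, since an estimator could add that noise itself.

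## 5 Analysis for the Two-Source Case

We now show that, for two sources with rational spectra, the exponent in Corollary 4.3 is sharp up to a logarithm.

**Theorem 5.1.** *Let $d=2$ and suppose that Assumption RandomRoom holds. Let $f_1,f_2$ be fixed, known, positive rational spectra that are not proportional. There is $C$, depending only on $K,f_1,f_2$, such that the following hold for large $L$.*

*(i) Let $\epsilon=L^{-CL}$. With probability at least $1-C/L$ over the room, the fitting rule has leakage at most $1/L$ for every $F$ satisfying Assumption EpsCorrelation.*

*(ii) For independent Gaussian sources, an estimator using $\lceil L^{3CL}\rceil$ samples has leakage at most $1/L$ with probability at least $1-2C/L$.*

*Proof.* Write $f_j=f_0|p_j|^2$, where $p_1,p_2$ are coprime real polynomials without zeros in the closed unit disc. Put
$$h=\operatorname{diag}(p_1,p_2),\qquad p=p_1p_2,\qquad H=Ah,\qquad q=\det A.$$
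The function $p_1/p_2$ is not constant. It has a zero $\gamma_1$ and a pole $\gamma_2$ outside the closed disc, one of which may be $\infty$.

Call a quantity *moderate* if its norm is at most $L^{CL}$ for some constant $C$. Write $X\approx Y$ if $(X-Y)/\sqrt\epsilon$ is moderate. These constants do not depend on $\epsilon$, which is chosen last. For Laurent polynomials of degree $O(L)$, the relation $\approx$ on $\mathbb T$ extends to all points with $L^{-C}\le|z|\le L^C$.

**Step 1: regular rooms.** Let $w_1,\dots,w_N$, $N=2L$, be the zeros of $q$, and let $a_{ij}$ be the entries of $A$. Call $A$ *regular* if:

- $\|A\|\le L$, and $|\det A_0|$, $|\det A_L|$ and $\min_{\mathbb T}\sigma_{\min}(A)$ are at least $L^{-C}$;
- $q'(w_i)$, $q(1/w_i)$, $a_{12}(w_i)$ and $p(w_i^{\pm1})$ have moderate reciprocals for every $i$, as does $q(\gamma^{\pm1})$ for each zero $\gamma$ of $p$.

We claim that $A$ is regular with probability at least $1-C/L$. We use the Carbery–Wright inequality [2]: for a nonzero real polynomial $\Psi$ of degree $\nu\ge1$, under a log-concave probability density,
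$$\Pr\big[|\Psi|\le t(\mathbb E\Psi^2)^{1/2}\big]\le C\nu\,t^{1/\nu}.\tag{13}$$
The first condition follows from (13), Gaussian concentration and Lemma 4.1. By Jensen's formula it implies
$$\prod_i\max(|w_i|,|w_i|^{-1})\le L^C.\tag{14}$$

For the second condition, consider the discriminant of $q$ and its resultants with $z^Nq(1/z)$, with $a_{12}$, with $p$, and with the reversal of $p$. Triangular rooms show that these are nonzero polynomials in the taps. They are homogeneous of degree $O(L)$. Each has a coefficient of modulus at least $e^{-CL}$: the first three have integer coefficients, and in the last two one can take the coefficient of $(a_{11}(0)a_{22}(0))^{\deg p}$.

The room is an independent sum of a Gaussian vector and $K^{-1/2}$ times a standard Gaussian vector. Hermite expansion in the latter gives $\mathbb E\Psi^2\ge e^{-CL}$ for each of the five polynomials. By (13), all five have moderate reciprocals outside probability $C/L$.

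Up to factors that are moderate together with their reciprocals, these polynomials are products of the values listed in the second condition. By (14), the product with any one value omitted is moderate. This proves the claim.

For a regular room, every $w_i$ is a free zero of $\det H$. Let $z$ be a zero of $q$ or a finite $\gamma_i$. Then every subproduct of the factors $|z-w_j|$, with $w_j\ne z$, and of the factors $|1-zw_j|$ is moderate and has a moderate reciprocal. Indeed, this is true of the full products, and each factor is at most $L^C$. We call these the *subproduct bounds*.

For a conjugation-invariant set $J$ of zeros of $q$, let $H_J=HU_J$ be the result of flipping $J$. Define
$$g_J=e_1^TU_J(\gamma_2)U_J(\gamma_1)^Te_2 .$$
By the subproduct bounds and (14), $U_J^{\pm1}$ is moderate at $\gamma_1$, at $\gamma_2$, and at the zeros of $q$ outside $J$.

**Step 2: every fitted room is close to a flip.** Let $A$ be regular and let $\tilde A$ satisfy (12). We show that
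$$\tilde Ah\approx HU_JQ\tag{15}$$
for some $J$ and a real constant matrix $Q$ with $QQ^T\approx I$.

Put $\tilde q=\det\tilde A$. On $\mathbb T$ we have $|\tilde q|^2=(1+O(\epsilon))|q|^2$. Evaluating $\tilde q(z)\tilde q(1/z)-q(z)q(1/z)$ at $w_j$ gives
$$|\tilde q(w_j)\tilde q(1/w_j)|\le L^{CL}\epsilon .$$
Let $J$ consist of the zeros with $|\tilde q(1/w_j)|<|\tilde q(w_j)|$. This set is conjugation-invariant. The polynomial $q_J=q\prod_{w\in J}b_w$ has simple zeros $\tilde w_j\in\{w_j,1/w_j\}$, and $\tilde q(\tilde w_j)\approx0$.

By the subproduct bounds, $q_J'(\tilde w_j)$, $q_J(1/\tilde w_j)$ and $\operatorname{dist}(\tilde w_j,\mathbb T)$ have moderate reciprocals. Partial fractions now give $\tilde q/q_J\approx\omega$ on $\mathbb T$ for a real constant $\omega$. Since $|q_J|=|q|$ there, we have $\omega^2\approx1$.

Let $X=H_J^{-1}\tilde Ah$. Write $X=R/\chi$, where $\chi=q_Jp$ and $R=\operatorname{adj}(H_J)\tilde Ah$. On $\mathbb T$ we have $XX^*=I+O(\epsilon)$ and $\det X\approx\omega$. Hence
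$$X\approx\omega\operatorname{adj}(X^*).\tag{16}$$
Clearing denominators gives
$$R(z)\chi(1/z)\approx\omega\,\chi(z)\operatorname{adj}R(1/z)^T.$$
At $z=\tilde w_j$ this yields $R(\tilde w_j)\approx0$. So the residues of $X$ at all the $\tilde w_j$ are $\approx0$.

The other poles of $X$ lie outside the closed disc. Hence the negative-frequency part of $X$ is $\approx0$ in $L^2$. The adjugate of a $2\times2$ matrix is linear in its entries, so (16) gives the same for the positive-frequency part. Thus $X\approx Q$ in $L^2$, where $Q=\int X$ is real. This proves (15).

**Step 3: the constraint from the source spectra.** The polynomial $E=\tilde Ah-HU_JQ$ is $\approx0$, and
$$(U_JQ)_{12}=(A^{-1}\tilde A)_{12}\frac{p_2}{p_1}-\frac{(A^{-1}E)_{12}}{p_1}.$$
At $\gamma_2$, the first term vanishes and the second is $\approx0$. This includes the case $\gamma_2=\infty$, since then $\deg E\le L+\deg p_1$ and $A_L^{-1}$ is moderate. Likewise $(U_JQ)_{21}(\gamma_1)\approx0$. Inserting $QQ^T\approx I$ into the definition of $g_J$, we get
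$$g_J\approx0.\tag{17}$$

If $J=\emptyset$, the same two relations say that the off-diagonal entries of $Q$ are $\approx0$. In that case $\operatorname{adj}(\tilde A)Ah=\tilde q\,hX^{-1}$ has leakage $\approx0$. It remains to exclude (17) for nonempty $J$.

**Step 4: nontrivial flips violate the constraint.** We claim that, for $0<\delta<1$,
$$\Pr\big[A\text{ is regular and }\min_{J\ne\emptyset}|g_J|\le\delta\big]\le L^{CL}\delta^c.\tag{18}$$

A null vector of $A(w_j)$ is $v_j=(1,t_j)^T$, where $t_j=-a_{11}(w_j)/a_{12}(w_j)$. Take as coordinates $A_L$ and the pairs $(w_j,t_j)$ for the zeros that are real or in the upper half-plane. For each number of real zeros, these coordinates lie in a copy of $\mathbb R^{4L+4}$. A room has at most $N!$ coordinate vectors.

The remaining taps are recovered from the linear equations $A(w_j)v_j=0$. The matrix $\mathcal V$ of this system has columns $(v_j,w_jv_j,\dots,w_j^{L-1}v_j)$. These are the eigenvectors of the block companion matrix $\mathcal C$ of $A_L^{-1}A$, whose norm is at most $L^C$. At a regular room, the spectral projectors
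$$\prod_{j\ne i}\frac{\mathcal C-w_j}{w_i-w_j}$$
are moderate. The $i$th projector is the $i$th column of $\mathcal V$, which has norm at least $1$, times the $i$th row of $\mathcal V^{-1}$. So $\mathcal V^{-1}$ is moderate.

It follows that the map $\Xi$ from coordinates to rooms has moderate first and second derivatives within distance $L^{-CL}$ of a regular point. Its local inverse has a moderate derivative, by $\dot w_j=-\dot q(w_j)/q'(w_j)$ and the formula for $t_j$. The pulled-back density is the Gaussian density at $\Xi$ times $|\det d\Xi|$. It therefore has a moderate logarithmic gradient.

Partition each coordinate space into cubes of side $L^{-C'L}$, with $C'$ large, and keep the cubes that contain a regular point. On each of them, the regularity bounds hold with larger constants, and the density varies by at most a factor $2$. Their total mass is at most $N!$, and there are at most $2^N$ sets $J$. It thus suffices to prove (18) for the uniform law on one cube and one nonempty $J$.

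Choose a zero $w\in J$ with coordinates $(w,t)$, and freeze all other coordinates. Let $J'=J\setminus\{w,\bar w\}$, and flip $J'$ first. Then $U_J=U_{J'}V$, where $U_{J'}$ is frozen. The matrix $V$ is one factor (2) if $w$ is real, and a product of two otherwise. It is determined by $w$ and the direction of
$$v=U_{J'}(w)^{-1}h(w)^{-1}(1,t)^T .$$
Consequently
$$g_J=y_1^TV(\gamma_2)V(\gamma_1)^Ty_2=\frac{y_1^TM(w,v)y_2}{M_0(w,v)}.\tag{19}$$
Here $y_1,y_2\in\mathbb C^2$ are frozen, and their norms have moderate reciprocals. The matrix $M$ and the scalar $M_0$ are polynomials in the real coordinates of $(w,v)$. They depend only on $\gamma_1,\gamma_2$ and on whether $w$ is real.

For nonzero $y_1,y_2$, the function (19) is not identically zero. Indeed, for a real unit vector $v$ it equals
$$y_1^Ty_2+(\beta(w)-1)(y_1^Tv)(y_2^Tv).$$
Here $\beta(w)=b_w(\gamma_1)b_w(\gamma_2)$, multiplied by the same expression at $\bar w$ in the nonreal case. The function $\beta$ tends to $1$ as $w\to-1$, and to a number of modulus less than $1$ as $w\to0$. So it is not constant. We can also choose a real $v$ with $(y_1^Tv)(y_2^Tv)\ne0$. By compactness, the polynomial $y_1^TMy_2$ has a coefficient of modulus at least $c|y_1||y_2|$.

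Multiply $v$ by an independent scalar, real or complex according to $w$, uniformly distributed on the set where its modulus is in $[\frac12,1]$. This does not change $g_J$. The matrix $U_{J'}(w)^{-1}h(w)^{-1}$ and its inverse are moderate. Hence $(w,v)$ now has a moderate density, supported in a ball of moderate radius in $\mathbb R^3$ or $\mathbb R^6$.

On this ball, $M_0$ is moderate. Apply (13), for the uniform law on the ball, to the real or imaginary part of $y_1^TMy_2$. Its degree is bounded, so $\Pr[|g_J|\le\delta]\le L^{CL}\delta^c$. This proves (18).

**Step 5: conclusion.** Choose $\delta=L^{-O(L)}$ so that (18) is at most $1/L$. Then choose $\epsilon=L^{-CL}$ so small that the errors denoted by $\approx$ are below $\min(\delta,1/L)$. Outside probability $C/L$, relation (17) forces $J=\emptyset$ for every fitted room. Step 3 then proves (i).

For (ii), filter $x$ by a common denominator of the two ARMA models. The result is a Gaussian moving average of order $L+O(1)$. Its sample covariances at these lags give, after undoing the fixed filter, an estimate $\hat S$ of $S=ADA^*$. For a regular room,
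$$\mathbb E\max_{\mathbb T}|\hat S-S|^2\le L^{O(1)}/T,\qquad S\ge L^{-O(1)}I .$$
If $T\ge\epsilon^{-3}$, Markov's inequality gives $(1-\epsilon)S\le\hat S\le(1+\epsilon)S$ with probability at least $1-1/L$. On that event $\hat S=AFA^*$ for an $F$ satisfying Assumption EpsCorrelation, and (i) applies. $\square$

We have not removed the factor $\log L$ from the upper bound. We also leave open the converse for more than two sources and for non-rational spectra.
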